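# A Sharp Computational Threshold for Graph Trend Filtering with Non-Convex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** On any connected graph with $n$ nodes, exhaustive search denoises a $d$-channel signal with $s$ knots to squared error $O(\sigma^2s(d+\log n))$. This work asks for which orders of smoothness the same is possible in polynomial time, and finds a threshold at order one. For the operators $L^{\alpha/2}$ with $\alpha\le1$, every local minimizer of an $\ell_0$-penalized objective satisfies a sharp oracle inequality free of graph constants. At every larger order, including trend filtering of every degree $k\ge1$, near-oracle denoising is equivalent to sparse regression with an arbitrary design of polynomial scale. This holds already on induced subgraphs of $\mathbb Z^3$ of maximum degree three. Under a hardness assumption on certifying restricted eigenvalues, every efficient estimator therefore loses a power of $n$. Under a worst-case assumption alone, efficient estimators of degree $k\ge1$ that select few knots cannot even attain error $\sigma^2n^{1-\varepsilon}$.

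## I. Introduction

Signals on networks often follow a smooth trend that breaks at a few unknown places, called knots. Graph trend filtering (GTF) [2] estimates such a signal by penalizing its graph differences. Degree $k=0$ gives piecewise constant fits, $k=1$ gives piecewise linear fits, and so on.

Varma, Lee, Kovačević and Chi [1] introduced non-convex penalties and vector-valued signals into GTF. Their motivation was the oracle property, and they sought guarantees for computable solutions on generic graphs. Their sparsity bound carries a graph-dependent factor $\zeta_k^2/\kappa_T^2$. For $k\ge1$ this factor is at least of order $n$ even on a square grid. A global minimizer of the $\ell_0$-penalized objective has no such factor.

Can a better penalty or algorithm remove the factor on all graphs? For scalar signals and $k=0$, Fan and Guan [3] showed that it can. We give a conditional negative answer for every $k\ge1$, and locate the transition exactly by letting the order $\alpha=k+1$ take real values.

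- **Up to order one**, all local minimizers are good (Theorem 1), and one is found in at most $2n$ moves (Theorem 5).
- **Above order one**, unweighted graphs of maximum degree three simulate every design matrix, at the cost of one extra knot (Theorem 2 and Corollary 1).
- **Lower bounds follow** for all efficient estimators under an average-case assumption (Theorem 3). A second construction gives a bound for estimators with few knots under a worst-case assumption (Theorem 4).

Section II discusses earlier work. Sections III and IV define the model and the estimator. Section V states the guarantees, Section VI gives the algorithm, and Section VII concludes. The main proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_0$ for the number of non-zero entries of a vector or non-zero rows of a matrix. A dagger denotes the pseudo-inverse. Algorithms may be randomized and may read real inputs to polynomially many bits.

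## II. Related Work and Connections

The bounds in [1], [2], [4] depend on spectral quantities of the graph. For $k=0$, graph cuts [3] avoid this dependence. Adaptive rates for higher degrees are known on paths under a spacing condition [6], and for polynomials on rectangular pieces of a grid [7]. We know of no earlier computational lower bound for higher-order GTF.

Sparse regression is hard when the output must be sparse [8], [9]; see [10] for a recent refinement. For unrestricted output, Kelner et al. [11] and Buhai, Ding and Tiegel [12] derive hardness from negatively spiked sparse PCA. The last step of our Theorem 3 adapts their idea of regressing one column on the others. All of these works choose the design freely, whereas a GTF design is a fixed function of an unweighted graph. Theorem 2 removes this obstacle.

Positive results for ill-conditioned regression assume, for example, small treewidth [14] or random supports [15]. Closest to Theorem 1 are the greedy guarantees without condition numbers for walk-summable Gaussian models [16], and forward–backward selection under sparse eigenvalue conditions [17].

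Two ingredients of our constructions are classical. Heavy pieces joined by thin connections realize a prescribed weighted Laplacian at low frequency, as in Colin de Verdière [18]. Signs can be encoded by a two-fold cover, as in Bilu and Linial [19].

## III. Piecewise Smooth Graph Signals

Let $G=(\mathcal V,\mathcal E)$ be connected, with incidence matrix $\Delta$ and Laplacian $L=\Delta^\top\Delta$. The GTF operator $\Delta^{(k+1)}$ equals $L^{(k+1)/2}$ for odd $k$ and $\Delta L^{k/2}$ for even $k$. Throughout, $D$ is one of the following operators.

| Operator $D$ | Order $\alpha$ | Exponent $p$ |
|---|---|---|
| $\Delta^{(k+1)}$, $k=0,1,\dots$ | $k+1$ | $\lceil k/2\rceil$ |
| $L^{\alpha/2}$, $\alpha>0$ | $\alpha$ | $\alpha/2$ |

In both cases $\alpha>1$ if and only if $p>1/2$. The *knots* of $B\in\mathbb R^{n\times d}$ are the indices of the non-zero rows of $DB$. Two facts are immediate.

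- **(K1)** If $L^p\beta$ is supported on $s$ leaves of $G$, then $\beta$ has at most $s$ knots.
- **(K2)** If the knots of $\beta$ lie in $T$, then $L^{p}\beta$ is supported on $T$ when $T$ is a set of nodes. When $T$ is a set of edges, $L^{p+1}\beta$ is supported on their endpoints.

We observe $Y=B^\star+E$, where $E$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries. For $d=1$ we write $y$ and $\beta^\star$.

## IV. Vector-Valued GTF with the $\ell_0$ Penalty

For a non-empty set $T$, let $\mathcal M_T\subseteq\mathbb R^n$ be the space of signals with knots in $T$, and let $P_T$ be the orthogonal projector onto it. Define

$$F(T)=\|Y-P_TY\|_{\rm F}^2+\lambda^2|T|.\tag{1}$$

Take $\lambda^2$ to be a large multiple of $\sigma^2(d+\log n)$. The usual model selection argument [5] shows that a global minimizer has squared error $O(\lambda^2s)$ with high probability whenever $B^\star$ has $s\ge1$ knots. This is the *oracle rate*.

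**Definition 1.** A *move* adds one or two elements to $T$, or deletes one while keeping $T$ non-empty. The set $T$ is *stable* if no move lowers $F$ by more than $\lambda^2/2$.

In particular, every local minimizer of (1) under these moves is stable.

## V. Theoretical Guarantees

### A. Error Rates of Local Minimizers up to Order One

**Theorem 1 (Oracle inequality).** Let $G$ be any connected graph, possibly with positive edge weights, and let $D=L^{\alpha/2}$ with $0<\alpha\le1$. Fix $\delta\in(0,1)$ and $\lambda\ge8\sigma(\sqrt d+\sqrt{2\log(2n/\delta)})$. With probability at least $1-\delta$, every stable $T$ satisfies

$$\|P_TY-B^\star\|_{\rm F}^2\le\inf_{B\in\mathbb R^{n\times d}}\Big\{\|B-B^\star\|_{\rm F}^2+7\lambda^2\max(1,\|DB\|_0)\Big\}.$$

Moreover, for all $Y$ and all $\lambda>0$, every stable $T$ has $F(T)\le42\min F$.

The proof is in Appendix A.

### B. Universality above Order One

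A *lattice graph* is a connected induced subgraph of $\mathbb Z^3$ with maximum degree at most three.

**Theorem 2 (Universality).** Fix an operator $D$ of order $\alpha>1$. Given $A\in[-1,1]^{m\times N}$ and $\eta\in(0,1]$, one can construct in time polynomial in $m,N,1/\eta$:

- a lattice graph with $n\ge1/\eta$ nodes, and
- a matrix $U\in\mathbb R^{n\times m}$ with orthonormal columns,

such that for every $\theta\in\mathbb R^N$ there is a graph signal $\beta$ with

$$\|D\beta\|_0\le\|\theta\|_0+1,\qquad\|\beta-UA\theta\|\le\eta\|\theta\|_1.$$

The proof is in Appendix B. The theorem turns a graph denoiser into a regression algorithm as follows. Given $y=A\theta+g$ with $g\sim\mathcal N(0,I_m)$, draw an independent $g'\sim\mathcal N(0,I_n)$ and apply the denoiser to

$$Uy+(I-UU^\top)g'\sim\mathcal N(UA\theta,I_n).$$

This law is within total variation distance $\eta\|\theta\|_1$ of $\mathcal N(\beta,I_n)$. The denoiser's output $\widehat\beta$ satisfies

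$$\|U^\top\widehat\beta-A\theta\|\le\|\widehat\beta-\beta\|+\eta\|\theta\|_1.\tag{2}$$

A *regression instance of size $M$* has $A\in[-1,1]^{m\times N}$, $m+N\le M$, $\|\theta\|_0\le s$, $\|\theta\|_\infty\le M$ and $\sigma=1$. Its target is $A\theta$. A *denoising instance* has size $n$ and a scalar target $\beta^\star$ with at most $s$ knots. In both, $s\ge1$ and $\sigma$ are known.

Call a family of instances *tractable* if the following holds for every $\varepsilon>0$. Some algorithm, polynomial in the size, has squared error at most $\sigma^2s\cdot(\text{size})^\varepsilon$ with probability at least $1-\varepsilon$ on all sufficiently large instances.

**Corollary 1 (Equivalence).** For each $D$ of order $\alpha>1$, the following are equivalent:

(a) denoising on all connected unweighted graphs is tractable;

(b) denoising on lattice graphs is tractable;

(c) sparse regression is tractable.

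*Proof.* Clearly (a) implies (b). To get (c) from (b), use (2) with $\eta=M^{-3}$. Then $\eta\|\theta\|_1\le1/M$ and $M\le n\le M^{O(1)}$.

Now assume (c), and scale so that $\sigma=1$. Adding and subtracting a fresh standard Gaussian vector gives independent observations $y_1,y_2\sim\mathcal N(\beta^\star,2I)$. The non-zero eigenvalues of $L$ lie in $[n^{-2},n]$. Hence $\|D^\dagger\|\le n^\alpha$, and $\|D(y_1-\beta^\star)\|_\infty\le n^{\alpha+1}$ with probability $1-o(1)$.

Form $u$ from $Dy_1$ by zeroing the entries of magnitude at most $n^{\alpha+1}$. On the event above, $D\beta^\star-u$ is $s$-sparse with entries at most $2n^{\alpha+1}$ in magnitude.

Estimate the mean of $\beta^\star$ by that of $y_2$, and replace the constant component of $y_2-D^\dagger u$ by fresh noise. The result is $D^\dagger(D\beta^\star-u)$ plus white noise independent of $u$. After rescaling, this is a regression instance of size $n^{O(1)}$ with design $n^{-\alpha}D^\dagger$. Solving it and adding back $D^\dagger u$ and the mean proves (a). ∎

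### C. A Lower Bound for All Efficient Estimators

Let $X$ be a standard Gaussian $m\times N$ matrix with $N=m^{O(1)}$, and fix $a>0$. With high probability, $\|Xv\|\asymp\sqrt m$ for all unit vectors $v$ with $\|v\|_0\le m^{1-a}$. Known efficient certificates of a lower bound stop near sparsity $\sqrt m$. We assume only that a far weaker lower bound cannot be certified at some polynomially sublinear sparsity.

**Assumption 1.** There are $a\in(0,1)$ and $b>1$ such that no polynomial-time test on $m\times\lceil m^b\rceil$ matrices has both of these properties for all large $m$:

(i) it accepts a standard Gaussian matrix with probability at least $2/3$;

(ii) it rejects, with probability at least $2/3$, each $X$ for which some unit vector $v$ has $\|v\|_0\le m^{1-a}$ and $\|Xv\|\le1/m$.

The assumption holds if $m$ samples do not suffice to distinguish efficiently between $\mathcal N(0,I)$ and $\mathcal N(0,I-(1-m^{-4})vv^\top)$, where $v$ is an unknown $m^{1-a}$-sparse unit vector. Low-degree evidence for the hardness of detecting such negative spikes, when $a<1/2$, is given in [11]–[13].

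**Theorem 3 (Polynomial gap).** Under Assumption 1, for each $D$ of order $\alpha>1$ there is $c>0$ with the following property. No polynomial-time estimator attains

$$\|\widehat\beta-\beta^\star\|^2\le\sigma^2s\,n^{c}$$

with probability at least $3/4$ on all sufficiently large denoising instances on lattice graphs.

The proof is in Appendix C. The output is unrestricted, so the theorem covers every efficiently computed stationary point of SCAD- or MCP-penalized GTF, with any efficient tuning and initialization.

**Remark 1.** Appending channels of pure noise extends the bound to vector-valued signals. For $d\le n^{c/2}$, the error $\sigma^2s(d+\log n)n^{c/4}$ is likewise unattainable.

### D. Hardness of Selecting Knots

If the estimator must name its knots, a worst-case assumption suffices and the gap is much larger.

**Theorem 4 (Knot selection).** Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{\operatorname{polylog}n})$. Fix $D$ of order $\alpha>1$ and $\varepsilon\in(0,1)$, and put $\Gamma_n=2^{(\log n)^{1-\varepsilon}}$. No polynomial-time algorithm does either of the following with probability at least $3/4$ on all connected unweighted graphs, even for $d=1$.

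(a) Given a noisy observation of a signal $\beta^\star$ with at most $s\le n^\varepsilon$ knots, return $T$ with $|T|\le s\Gamma_n$ and
$$\operatorname{dist}(\beta^\star,\mathcal M_T)^2\le\sigma^2n^{2p-1-\varepsilon}.$$

(b) Given $Y$ and $\lambda$, return $T$ with $F(T)\le\Gamma_n\min F$.

The proof is in Appendix D. For every $k\ge1$, part (a) rules out error $\sigma^2n^{1-\varepsilon}$ on signals whose oracle rate is $O(\sigma^2n^\varepsilon\log n)$. Part (b) should be compared with the factor 42 in Theorem 1.

## VI. Local Search and its Convergence

**Algorithm 1.** Start from $T=\mathcal V$. While some move lowers $F$ by more than $\lambda^2/2$, make it. Return $P_TY$.

**Theorem 5.** For $D=L^{\alpha/2}$, Algorithm 1 reaches a stable set after at most $2n$ moves and $O(n^3)$ least-squares fits, whatever the amplitude of the signal.

*Proof.* We have $F(\mathcal V)=\lambda^2n$ and $F\ge0$. Each step examines $O(n^2)$ moves. ∎

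## VII. Conclusions

Under Assumption 1, denoising with $L^{\alpha/2}$ is tractable on general graphs exactly when $\alpha\le1$. Combined with [3], this singles out $k=0$ as the only degree of GTF at which the oracle rate is efficiently attainable without conditions on the graph or the signal.

Theorems 1, 2 and 5 and Corollary 1 are unconditional. Theorem 3 rests on an average-case assumption, and its exponent $c$ is not optimized. By Corollary 1, intractability of sparse regression is exactly what any such assumption must supply. Theorem 4 uses graphs of unbounded degree. Neither lower bound applies to planar graphs.

## Appendix

We use standard facts about electrical networks [20], including Rayleigh monotonicity and Thomson's principle. Let $W$ be the Laplacian of a connected network with conductances $c_{xy}$ and effective resistances $r_{xy}$.

- Every Schur complement of $W$ onto a non-empty set of nodes is the Laplacian of a connected network.
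- Dirichlet's principle gives $|f(x)-f(y)|^2\le r_{xy}\,f^\top Wf$.
- Foster's theorem says that $\sum_{\{x,y\}}c_{xy}r_{xy}$ equals the number of nodes minus one.
- If $f$ and $g$ sum to zero, then $f^\top W^\dagger g=-\frac12\sum_{x,y}f(x)g(y)r_{xy}$.

### A. Proof of Theorem 1

Put $W=D^2=L^\alpha$. For $\alpha<1$, $W$ is a positive multiple of $\int_0^\infty(I-e^{-tL})t^{-1-\alpha}dt$, and $e^{-tL}$ is entrywise non-negative. So for all $\alpha\le1$, the off-diagonal entries of $W$ are non-positive and its kernel consists of the constants. Thus $W$ is the Laplacian of a connected network. This is the only use of $\alpha\le1$.

For non-empty $Q\subseteq\mathcal V$, let $H_Qf$ be the harmonic extension of $f|_Q$. It equals $f$ on $Q$, and $WH_Qf$ vanishes off $Q$. We have $\dim\mathcal M_Q=|Q|$ and

$$P_QDf=DH_Qf.\tag{3}$$

Indeed, $DH_Qf\in\mathcal M_Q$, and $\langle D(f-H_Qf),\beta\rangle=\langle f-H_Qf,D\beta\rangle=0$ for every $\beta\in\mathcal M_Q$. The Gram matrix of the vectors $DH_Qe_x$, $x\in Q$, is the Schur complement of $W$ onto $Q$.

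Fix a stable $T$ and any $B$. Let $S$ be the knot set of $B$, or any singleton if $B$ has no knots. Write $Q=S\cup T$, $\widehat B=P_TY$ and $\varrho=\|\widehat B-B\|_{\rm F}$.

**Step 1: additions.** We claim that

$$\|(P_Q-P_T)Y\|_{\rm F}^2\le\tfrac52\lambda^2|S|.\tag{4}$$

Let $Z=D^\dagger Y$ and $\Psi=(H_Q-H_T)Z$. By (3), $(P_Q-P_T)Y=D\Psi$. The function $\Psi$ is harmonic off $Q$ and zero on $T$.

Take the Schur complement onto $Q$ and merge $T$ into a single node $o$. This network has $|S\setminus T|+1$ nodes. In it, with $\Psi_o=0$,

$$\|D\Psi\|_{\rm F}^2=\sum_{\{x,y\}}c_{xy}\|\Psi_x-\Psi_y\|^2.$$

For a pair $x,y$, let $T'=T\cup(\{x,y\}\setminus\{o\})$. The function $(H_{T'}-H_T)Z$ is also harmonic off $Q$ and zero on $T$, and it agrees with $\Psi$ at $x$ and $y$. Its energy is $\|(P_{T'}-P_T)Y\|_{\rm F}^2$, which is at most $\frac52\lambda^2$ by stability. Dirichlet's principle, applied to each channel, gives $\|\Psi_x-\Psi_y\|^2\le\frac52\lambda^2r_{xy}$. Foster's theorem now yields (4).

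**Step 2: deletions.** We claim that

$$|T|\le2|S|+4\varrho^2/\lambda^2.\tag{5}$$

We may assume $|T|\ge2$. For $x\in T\setminus S$, let $w_x$ be the unit vector along $DH_Qe_x$. The Gram matrix of these vectors is a principal submatrix of a normalized Laplacian. Therefore $\sum_xw_xw_x^\top\preceq2P_Q$.

By (3), $w_x\perp\mathcal M_{Q\setminus\{x\}}$. Hence $w_x^\top B=0$, and $P_Tw_x$ lies in the one-dimensional range of $P_T-P_{T\setminus\{x\}}$. Stability gives

$$\|w_x^\top(\widehat B-B)\|^2=\|P_Tw_x\|^2\,\|(P_T-P_{T\setminus\{x\}})Y\|_{\rm F}^2\ge\tfrac12\lambda^2\|P_Tw_x\|^2.$$

The left sides sum to at most $2\varrho^2$. On the right,

$$\sum_x\|P_Tw_x\|^2\ge|T\setminus S|-2\operatorname{tr}(P_Q-P_T)=|T\setminus S|-2|S\setminus T|\ge|T|-2|S|.$$

This proves (5).

**Step 3: the oracle inequality.** For each fixed non-empty $Q'$, Gaussian concentration gives $\|P_{Q'}E\|_{\rm F}\le\frac\lambda8\sqrt{|Q'|}$ except with probability $(\delta/2n)^{|Q'|}$. These probabilities sum to at most $e^{\delta/2}-1\le\delta$. When all the bounds hold, (5) implies $\|P_QE\|_{\rm F}\le\frac\lambda8\sqrt{3|S|}+\varrho/4$.

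The columns of $B-\widehat B$ lie in $\mathcal M_Q$. Using (4),

$$\begin{aligned}
\|\widehat B-B^\star\|_{\rm F}^2+\varrho^2-\|B-B^\star\|_{\rm F}^2
&=2\langle Y-\widehat B-E,\,B-\widehat B\rangle\\
&\le2\varrho\big(\lambda\sqrt{5|S|/2}+\|P_QE\|_{\rm F}\big)\\
&\le3.6\,\lambda\varrho\sqrt{|S|}+\varrho^2/2\\
&\le\varrho^2+7\lambda^2|S|.
\end{aligned}$$

This is the first claim.

For the second, use the first inequality above with $B^\star=Y$ and $E=0$. It gives $\|Y-\widehat B\|_{\rm F}^2+\varrho^2/2\le\|Y-B\|_{\rm F}^2+5\lambda^2|S|$. Together with (5), this yields $F(T)\le8\|Y-B\|_{\rm F}^2+42\lambda^2|S|$. Take $B$ to be the fit at a global minimizer. ∎

### B. Proof of Theorem 2

The rows of $A$ will be represented by heavy *reservoirs* and its columns by light *hubs*. The entries are stored in the lengths of the wires joining them. A source at a hub charges the reservoirs according to the corresponding column. When $p>1/2$, this slow response dominates the singularity at the source.

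Below, $C$ denotes constants depending only on $p$. Put $q=2m$ and $M=q+N+1$. Let $\varepsilon\le1/20$, and let $t\ge CM^3/\varepsilon$ be an integer. Both are chosen at the end.

For each column $a_j$ of $A$, define $\tilde a_j=(a_j,-a_j)/\sqrt2\in\mathbb R^q$, and set $\tilde a_0=0$. Let $w_j=\mathbf 1+\varepsilon\tilde a_j$, with entries $w_{ij}\in[1/2,2]$. Note that $\mathbf 1^\top w_j=q$.

**Step 1: the graph.** For $1\le i\le q$ and $0\le j\le N$, define three kinds of subsets of $\mathbb Z^3$.

- *Reservoir $i$* is a comb. Its spine is $\{(x,10i,0):0\le x<2t^2\}$. At each odd $x$ it has a tooth $\{(x,10i,-z):1\le z\le t^2\}$. It has $\mu=t^4+2t^2$ nodes.
- *Hub $j$* is the segment $\{(10j,y,2):0\le y\le10q+4\}$. Write $c_j=(10j,0,2)$.
- *Wire $(i,j)$* follows the axis-parallel segments through
$$(10j+4,10i,0),\ (10j+4,10i,h),\ (10j+4,10i+4,h),\ (10j,10i+4,h),\ (10j,10i+4,2).$$
Its height $h$ is chosen so that its length $\ell_{ij}=2h+6$ is the least even integer at least $t^3/w_{ij}$.

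Distinct wires lie above well-separated squares, and they meet spines only at even $x$, where there is no tooth. The union therefore induces no edges beyond those described. It is a lattice graph $G$ in which every $c_j$ is a leaf.

Call the reservoirs and hubs *clusters*. There are $M$ clusters, each a tree of diameter at most $4t^2$. The graph has diameter at most $Ct^3$. The number $n_0$ of nodes outside the reservoirs satisfies $n_0\le CM^2t^3\le q\mu$.

Let $J\in\mathbb R^{n\times q}$ have as columns the reservoir indicators divided by $\sqrt\mu$. Define the isometry $Ua=J(a,-a)/\sqrt2$, so that $Ua_j=J\tilde a_j$. Also put

$$\Pi=I_q-\mathbf 1\mathbf 1^\top/q,\qquad V=J\Pi,\qquad K=\frac{N+1}{\mu t^3}L^\dagger.$$

**Step 2: comparison with a small network.** Let $\mathcal L$ be the Laplacian of the complete bipartite network on the clusters with conductances $w_{ij}$. Its effective resistances satisfy $r_{ab}\le4$. For nodes $x,y$ in clusters $a,b$, their effective resistance $R_{xy}$ in $G$ satisfies

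$$t^3r_{ab}\le R_{xy}\le(t^3+4)r_{ab}+4Mt^2.$$

The lower bound follows by shorting each cluster.

For the upper bound, write the unit current from $a$ to $b$ as a convex combination of simple paths. Lift each path to a simple path from $x$ to $y$ in $G$. The resulting flow has energy at most $(t^3+4)r_{ab}$ on the wires, because $\ell_{ij}\le(t^3+4)/w_{ij}$. By convexity it has energy at most $4t^2$ in each cluster. Thomson's principle completes the bound.

Let $f,g$ be zero-sum vectors supported on the clusters, with cluster sums $\bar f,\bar g$. The resistance bounds imply

$$\big|t^{-3}f^\top L^\dagger g-\bar f^\top\mathcal L^\dagger\bar g\big|\le\frac{3M}{t}\|f\|_1\|g\|_1.\tag{6}$$

The Schur complement of $\mathcal L$ onto the reservoirs is

$$\mathcal S=\sum_{j=0}^N\big(\operatorname{diag}(w_j)-w_jw_j^\top/q\big).$$

Each summand annihilates $\mathbf 1$ and is within $4\varepsilon$ of $\Pi$ in spectral norm. Hence

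$$\|(N+1)\mathcal S^\dagger-\Pi\|\le8\varepsilon.\tag{7}$$

For a unit vector $v\perp\mathbf 1$, the vector $Jv$ has cluster sums $\sqrt\mu\,(v,0)$ and $\ell_1$ norm at most $\sqrt{q\mu}$. So (6) and (7) give

$$\|V^\top KV-\Pi\|\le8\varepsilon+3M^3/t.\tag{8}$$

**Step 3: a spectral gap.** Let $f\perp\mathbf 1$ satisfy $f^\top Lf=1$. Then $|f(x)-f(y)|^2$ is at most the distance from $x$ to $y$. In particular $\|f\|_\infty^2\le Ct^3$.

Write $\langle f\rangle_i$ for the mean of $f$ on reservoir $i$, and $O$ for the set of nodes outside the reservoirs. Since $f$ sums to zero,

$$\begin{aligned}
\|(I-VV^\top)f\|^2
&=\sum_i\sum_{x\in\text{reservoir }i}(f(x)-\langle f\rangle_i)^2+\sum_{x\in O}f(x)^2+\frac1{q\mu}\Big(\sum_{x\in O}f(x)\Big)^2\\
&\le4t^2q\mu+2n_0Ct^3\le CM^2t^6.
\end{aligned}$$

Apply this to $f=(L^\dagger)^{1/2}z$ for unit vectors $z\perp\mathbf 1$. We obtain

$$\|(I-VV^\top)K^{1/2}\|^2\le\xi:=CM^3/t.\tag{9}$$

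We may take $3M^3/t\le\xi\le\varepsilon$.

By (9), $K$ is within $\xi$ of $K^{1/2}VV^\top K^{1/2}$ in spectral norm. The latter matrix has the same non-zero eigenvalues as $V^\top KV$. By (8) and Weyl's inequality, each eigenvalue $\kappa$ of $K$ lies in $[0,\xi]$ or within $10\varepsilon$ of $1$.

Put $\gamma=\min(p-\frac12,\frac12)$. This is positive precisely because $\alpha>1$. In both ranges, $|\kappa^p-\kappa|\le C\varepsilon\kappa+\xi^\gamma\sqrt\kappa$. Thus, for every $u$,

$$\|K^pu-Ku\|\le C\varepsilon\|Ku\|+\xi^\gamma\|K^{1/2}u\|.\tag{10}$$

**Step 4: recovering the columns.** Set $u_j=(q\sqrt\mu/\varepsilon)(e_{c_j}-e_{c_0})$. Since $R_{c_jc_0}\le Ct^3$,

$$\|K^{1/2}u_j\|\le CM^{3/2}/\varepsilon.\tag{11}$$

Take $v\perp\mathbf 1$. Up to a common additive constant, the potential $\mathcal L^\dagger(v,0)$ equals $\mathcal S^\dagger v$ on the reservoirs and $w_j^\top\mathcal S^\dagger v/q$ at hub $j$. Its difference between hubs $j$ and $0$ is therefore $(\varepsilon/q)\,\tilde a_j^\top\mathcal S^\dagger v$. Applying (6) to $Jv$ and $u_j$ gives

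$$\|V^\top Ku_j-(N+1)\mathcal S^\dagger\tilde a_j\|\le\frac{6M^{7/2}}{\varepsilon t}\le\frac{2\xi\sqrt M}{\varepsilon}.$$

Combine this with (7) and $\|\tilde a_j\|\le\sqrt M$. Bound the remaining component $(I-VV^\top)Ku_j$ by (9) and (11). The result is

$$\|Ku_j-J\tilde a_j\|\le C\big(\varepsilon\sqrt M+\sqrt\xi\,M^{3/2}/\varepsilon\big).$$

By (10) and (11),

$$\|K^pu_j-Ua_j\|\le C\big(\varepsilon\sqrt M+\xi^\gamma M^{3/2}/\varepsilon\big).$$

Choose $\varepsilon=\eta/(C'\sqrt M)$ and $t=\lceil(C'M/\eta)^{C'}\rceil$, with $C'$ large in terms of $p$. The last bound is then at most $\eta$, and $n$ is polynomial in $M/\eta$.

Finally, let $\beta=\sum_j\theta_jK^pu_j$. Then $\|\beta-UA\theta\|\le\eta\|\theta\|_1$. Moreover $L^p\beta$ is a multiple of $\sum_j\theta_ju_j$, which is supported on at most $\|\theta\|_0+1$ leaves. Fact (K1) finishes the proof. ∎

### C. Proof of Theorem 3

Take $a,b$ from Assumption 1. Put $N=\lceil m^b\rceil$, $s=\lfloor m^{1-a}\rfloor$ and $M=m+N$. With $\eta=M^{-3}$, Theorem 2 produces graphs with $n\le m^{C}$, where $C$ depends only on $b$ and $p$. Set $c=a/(2C)$.

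Suppose the estimator in the theorem exists. By (2), it yields a polynomial-time regression algorithm for these dimensions. With probability at least $3/4-o(1)$, its squared error is at most $2(s+1)n^c+2=o(m)$.

We construct a test that contradicts Assumption 1. Reject $X$ if some entry exceeds $m$ in magnitude. Otherwise, for each column $X_j$, run the regression algorithm with design $X_{-j}/m$ and response $y=X_j+g$. Here $X_{-j}$ omits column $j$, and $g$ is fresh standard Gaussian noise. Reject if some output $\widehat x_j$ satisfies $\|\widehat x_j-X_j\|^2\le m/10$, and accept otherwise.

*Property (ii).* Let $v$ be as in the assumption, and let $j$ index its largest entry in magnitude. Then $|v_j|\ge m^{-1/2}$. Putting $\theta_i=-mv_i/v_j$ for $i\ne j$ gives

$$X_j=(X_{-j}/m)\theta+Xv/v_j,\qquad\|\theta\|_0\le s,\quad\|\theta\|_\infty\le m,\quad\|Xv/v_j\|\le m^{-1/2}.$$

So $y$ is within total variation distance $m^{-1/2}$ of the response in a valid regression instance. The test rejects with probability at least $3/4-o(1)$.

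*Property (i).* Let $X$ be standard Gaussian. The entry check fails with probability $o(1)$. Given $X_{-j}$, $y$ and the algorithm's own randomness, $X_j$ has law $\mathcal N(y/2,I/2)$. A ball of given radius has the most Gaussian mass when centered at the mean. Hence column $j$ causes rejection with probability at most

$$\Pr(\chi_m^2\le m/5)\le e^{-0.4m}.$$

A union bound over $j$ shows that the test accepts with probability $1-o(1)$. ∎

### D. Proof of Theorem 4

Here we must also show that knots placed anywhere in the graph cannot improve the fit. We arrange this through an exactly degenerate eigenvalue.

We use the following form of [9, Proposition 6 of the arXiv version]. Under the stated complexity assumption, for each $\delta\in(0,1)$ there are a polynomial $m=m(N_0)$, a sparsity $s_0=s_0(N_0)$ and a gap $g=2^{\Omega((\log N_0)^{1-\delta})}$ with this property. No randomized polynomial-time algorithm, given $A\in\{0,1\}^{m\times N_0}$, distinguishes between:

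- **Yes:** $Az=\mathbf 1$ for some $z\in\{0,1\}^{N_0}$ with $\|z\|_0\le s_0$;
- **No:** $\|Az-\mathbf 1\|^2>1$ for every real $z$ with $\|z\|_0<s_0g$.

Take $\delta=\varepsilon/2$. We may assume that $s_0$ and $g$ are integers at most $N_0$. Put $b=s_0g$.

**Step 1: signs.** Form $A'\in\{\pm1\}^{2m\times2N_0}$ by the substitutions

$$1\mapsto\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad0\mapsto\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

In the Yes case, $\mathbf 1$ is half the sum of at most $2s_0$ columns of $A'$. In the No case, averaging each pair of rows shows that $\|A'z-\mathbf 1\|^2>2$ whenever $\|z\|_0<b$.

**Step 2: a tight frame.** Let $q=2^r$ be the least power of two that is at least $(8mN_0^2)^3$. For $x,h\in\mathbb F_2^r$, write $\chi_h(x)=(-1)^{h\cdot x}$. Choose a uniformly random map $\iota:\mathbb F_2^r\to\{1,\dots,2m\}$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$,

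$$\Big|\sum_{x:\,\iota(x)=i}\chi_h(x)-\frac q{2m}\mathbb 1\{h=0\}\Big|\le q^{2/3}\quad\text{for all }i,h.\tag{12}$$

Define a sign matrix with $q$ rows and $N=2N_0q$ columns by

$$\Sigma_{x,(j,h)}=\chi_h(x)A'_{\iota(x),j}.$$

Orthogonality of characters gives $\Sigma\Sigma^\top=NI$. In the Yes case, $\Sigma\theta=\mathbf 1$ for some $\theta$ with at most $2s_0$ non-zero entries, all equal to $1/2$.

*Claim.* In the No case, if (12) holds, then $\mathbf 1$ is at distance at least $1$ from the span of any fewer than $b$ vectors chosen among the columns of $\Sigma$ and the coordinate vectors.

To prove this, subtract $\mathbf 1$ from an element of the span. Outside at most $b$ coordinates, the difference equals

$$\phi(x)=\sum_{h\in H}\chi_h(x)f_h(\iota(x)),\qquad0\in H,\quad|H|\le b,$$

where $f_h\in\mathbb R^{2m}$ and $f_0=A'z-\mathbf 1$ with $\|z\|_0<b$. Hence $\Lambda:=\sum_h\|f_h\|^2>2$.

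Expanding the square and using (12) gives $\|\phi\|^2\ge\Lambda(q/2m-bq^{2/3})$. Also $\phi(x)^2\le b\Lambda$ for every $x$. After discarding the exceptional coordinates, the squared norm is still at least

$$\Lambda\Big(\frac q{2m}-bq^{2/3}-b^2\Big)\ge\frac{\Lambda q}{4m}\ge1.$$

This proves the claim.

**Step 3: the graph.** From now on $j$ indexes the columns of $\Sigma$. Let $\mu=N_0^{C_1}\ge4N$, where $C_1$ is a large integer constant.

- For each row $x$, create centers $x^+$ and $x^-$, each with $\mu$ pendant leaves.
- For each column $j$, create hubs $j^+$ and $j^-$, with one pendant leaf each, called $c_j^+$ and $c_j^-$.
- Join $j^\pm$ to $x^\pm$ if $\Sigma_{xj}=1$, and to $x^\mp$ otherwise.

This graph is connected, since otherwise $\Sigma$ would have rank one. It has $n=2q(\mu+1)+4N$ nodes. Call a signal *odd* if exchanging $+$ and $-$ negates it. The odd signals form an $L$-invariant subspace.

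For $\tau\in[0,1/4]$, put $\zeta(\tau)=q-\tau-\tau/(1-\tau)$. By the intermediate value theorem, there is $\tau\in(0,N/\mu)$ with

$$N\Big(1-\frac1{\zeta(\tau)}\Big)=\tau+\frac{\mu\tau}{1-\tau}.\tag{13}$$

For $v\in\mathbb R^q$, define an odd signal $f_v$ by

$$f_v(x^+)=v_x,\qquad f_v(j^+)=\frac{(\Sigma^\top v)_j}{\zeta(\tau)},\qquad f_v(\text{leaf})=\frac{f_v(\text{its neighbor})}{1-\tau}.$$

The equation $Lf_v=\tau f_v$ holds at leaves and hubs by construction. At centers it follows from $\Sigma\Sigma^\top=NI$ and (13).

The same frame identity gives $\|f_v\|=\omega\|v\|$, where $\omega=O(\sqrt\mu)$ does not depend on $v$. So $\Phi v=f_v/\omega$ defines a matrix with

$$\Phi^\top\Phi=I_q,\qquad L\Phi=\tau\Phi.$$

Each row of $\Phi$ is a multiple of a column of $\Sigma$ or of a coordinate vector.

An odd signal that vanishes at all centers satisfies $f^\top Lf\ge\|f\|^2/3$. To see this, apply $u^2+(u-v)^2\ge(u^2+v^2)/3$ to each hub and its leaf; the leaves of the centers contribute their full squared values. Such signals have codimension $q$ among the odd signals. Since $\tau<1/3$, the min–max principle shows that $L\succeq I/3$ on the odd signals orthogonal to the range of $\Phi$.

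Put $y_0=\Phi\mathbf 1$ and $s=4s_0$.

**Step 4: the Yes case.** Let $u=\sum_j\theta_j(e_{c_j^+}-e_{c_j^-})$. Then $\|u\|^2\le s_0$, and

$$\Phi^\top u=\kappa\mathbf 1,\qquad\kappa=\frac{2}{\omega\,\zeta(\tau)(1-\tau)}.$$

By (K1), the signal $\beta^\star=\tau^p\kappa^{-1}(L^\dagger)^pu$ has at most $s$ knots. Its projection onto the range of $\Phi$ is $y_0$. Step 3 then gives

$$\|\beta^\star-y_0\|\le(3\tau)^p\kappa^{-1}\sqrt{s_0}\le\eta:=N_0^{C_2}\mu^{1/2-p},$$

where $C_2$ does not depend on $C_1$. Since $p>1/2$, we can choose $C_1$ so that $s\le n^\varepsilon$ and

$$\eta^2n^{2p-1-\varepsilon}\to0,\qquad s\Gamma_n\eta^2\to0.$$

Since $\log n=O(\log N_0)$, we also have $2s\Gamma_n<b/2$ for large $N_0$.

Suppose an algorithm as in (a) exists. Run it with $\sigma=10\eta$ on $y_0$ plus $\mathcal N(0,\sigma^2I)$ noise. This input is within total variation distance $1/20$ of a valid observation of $\beta^\star$.

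Suppose instead that an algorithm as in (b) exists. Run it with $\lambda=\eta$ on a rounding of $y_0$ accurate to $\eta$. Then $\min F\le(4+s)\eta^2\le2s\eta^2$.

In either case, with probability at least $0.7$, we obtain a set $T$ with

$$|T|<b/2,\qquad\operatorname{dist}(y_0,\mathcal M_T)=o(1).\tag{14}$$

**Step 5: the distinguishing test.** Let $T'$ be $T$ itself, or the set of its endpoints if $T$ consists of edges. Each node of $T'$ corresponds, through its row of $\Phi$, to a known column of $\Sigma$ or coordinate vector. Let $\mathcal Z_T$ be the span of these vectors.

For $\beta\in\mathcal M_T$, fact (K2) gives $p'\in\{p,p+1\}$ such that $L^{p'}\beta$ is supported on $T'$. Therefore

$$\Phi^\top\beta=\tau^{-p'}\Phi^\top L^{p'}\beta\in\mathcal Z_T.$$

It follows that $\operatorname{dist}(\mathbf 1,\mathcal Z_T)\le\operatorname{dist}(y_0,\mathcal M_T)$.

Answer Yes if $|T|<b/2$ and $\operatorname{dist}(\mathbf 1,\mathcal Z_T)<1$. This requires only rational linear algebra. By (14), the answer is Yes with probability at least $0.7$ in the Yes case. In the No case, the claim of Step 2 shows that the answer is Yes only if (12) fails, which has probability $o(1)$. This contradicts [9]. ∎
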